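# EXACT STEP SIZE CONDITIONS FOR A HYBRID ALGORITHM FOR EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We modify the hybrid algorithm of Yu and Liou for a common solution of a pseudomonotone equilibrium problem and a pseudocontractive fixed point problem in a Hilbert space. A common solution is assumed to exist. The bifunction is convex and lower semicontinuous in its second variable, and a norm continuity condition replaces weak continuity. For an $L$-Lipschitz operator, the iterates converge strongly to the nearest common solution if the step sizes satisfy $\limsup\sigma_k<1/(1+L)$ and $\sum\sigma_k/\log(k+1)=\infty$. For nonincreasing step sizes in infinite dimensions, these conditions are also necessary for convergence on all such problems. In the same setting, the exact condition for locally $\alpha$-Hölder operators, $0<\alpha<1$, is $\sigma_k\to0$ and $\sum\sigma_k^{2/(1+\alpha)}=\infty$. For continuous operators it is $\sigma_k\to0$ and $\sum\sigma_k^2=\infty$.

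Keywords: Fixed point, equilibrium problem, pseudocontractive operators, shrinking projection, vanishing step sizes, Young integral.

MSC2010: 47J25, 47H10, 65K10.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $f:C\times C\to\mathbb R$ and $S:C\to C$, we say that

- $f$ is pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$;
- $S$ is pseudocontractive if $A:=I-S$ is monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
- $S$ is locally $\alpha$-Hölder if every point has a neighborhood in $C$ on which $\|Sx-Sy\|\le K\|x-y\|^\alpha$ for some $K$.

The equilibrium problem ([3]) asks for a point of
$$Sol(f,C)=\{x\in C:f(x,y)\ge0,\ \forall y\in C\}.$$
Given $x^0\in H$, we seek the point nearest to $x^0$ in
$$\Omega:=Sol(f,C)\cap Fix(S).$$

A standard tool is the shrinking projection method of Takahashi, Takeuchi and Kubota ([12]). Yao, Liou and Marino ([13]) adapted it to $L$-Lipschitz pseudocontractive operators, with step sizes in a compact subinterval of $(0,1/(1+L))$. For equilibrium problems, hybrid methods were studied by Nguyen, Strodiot and Nguyen ([9]) and by Deng, Hu and Fang ([4]), among others.

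The closest work is that of Yu and Liou ([15]). They combine the linesearch of [10] with the Ishikawa step
$$v^k=(1-\delta_k)x^k+\delta_kS[(1-\sigma_k)x^k+\sigma_kSx^k].$$
Their Theorem 3.1 gives $x^k\to P_\Omega[x^0]$ for a jointly weakly continuous $f$ and an $L$-Lipschitz $S$, under the condition
$$0<\underline\delta<\delta_k<\overline\delta<\sigma_k<\overline\sigma<\frac1{\sqrt{1+L^2}+1}.\tag{1}$$
To meet (1), one needs a bound for $L$. Ishikawa ([6]) avoided this on compact sets by letting the step sizes vanish, and in hybrid methods it can be avoided by a linesearch ([2]). However, the hybrid theorems with prescribed step sizes that we know keep them away from zero, at least along a subsequence, as in Kimura and Takahashi ([8]).

This leads us to ask how fast prescribed step sizes may vanish. We keep the linesearch and the inner Ishikawa point of [15], drop $\delta_k$, and give each of the two problems its own half-space. Under weaker assumptions on $f$, we then replace (1) by
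$$\limsup_{k\to\infty}\sigma_k<\frac1{1+L},\qquad\sum_{k\ge1}\frac{\sigma_k}{\log(k+1)}=\infty.\tag{2}$$
Every $\{\sigma_k\}$ allowed by (1) satisfies (2). So does $\sigma_k=1/(k+1)$, whatever $L$ is. For nonincreasing step sizes in infinite dimensions, we prove that (2) cannot be weakened for this algorithm. In particular, the familiar condition $\sum\sigma_k=\infty$ is not enough, even for an affine contraction $S$. We also find the exact conditions for Hölder and for continuous operators.

The half-spaces we use follow Solodov and Svaiter ([11]) and Iusem and Sosa ([7]). Proving norm convergence first and identifying the limit afterwards is the approach of [8]. Our contribution is the step size conditions and their necessity. Sufficiency rests on Young's estimate for Stieltjes sums ([14]), and the logarithmic counterexample uses the Hilbert transform along the classical Wiener spiral $t\mapsto\mathbf 1_{[0,t]}$.

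## 2. Notations and Lemmas

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The projection onto a nonempty closed convex set $D$ satisfies
$$\langle x-P_D[x],p-P_D[x]\rangle\le0,\quad\forall p\in D.\tag{3}$$

We impose the following conditions on $f$:

(f1): $f(x,x)=0$ for all $x\in C$;

(f2): $f(y,p)\le0$ for all $y\in C$ and $p\in Sol(f,C)$;

(f3): if $x^j\to x$ in $C$, then $f(x^j,\cdot)\to f(x,\cdot)$ uniformly on bounded subsets of $C$;

(f4): $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

These conditions follow from those of [15]; only (f3) needs a comment. If it failed, there would be a bounded sequence $\{y^j\}$ with $|f(x^j,y^j)-f(x,y^j)|\ge\varepsilon$ along a subsequence. A weakly convergent further subsequence would then contradict joint weak continuity. On the other hand, $f(x,y)=\langle x,y-x\rangle$ satisfies (f1)–(f4) on an infinite-dimensional $H$ and is not jointly weakly continuous.

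By (f3) and (f4),
$$x^j\to x,\ y^j\to y\quad\Longrightarrow\quad f(x,y)\le\liminf_j f(x^j,y^j).\tag{4}$$

The first lemma is standard.

**Lemma 2.1.** *Let $C_1\supset C_2\supset\cdots$ be closed convex sets with nonempty intersection $C_\infty$. Put $x^k=P_{C_k}[x^0]$ and $\tau_k=\|x^k-x^0\|^2$. Then $\{\tau_k\}$ is bounded,*
$$\|x^m-x^k\|^2\le\tau_m-\tau_k\quad(m\ge k\ge1),\tag{5}$$
*and $x^k\to P_{C_\infty}[x^0]$.*

*Proof.* Inequality (5) follows from (3) and $x^m\in C_k$. Since $\tau_k\le\operatorname{dist}(x^0,C_\infty)^2$, the sequence $\{x^k\}$ is Cauchy. Its limit lies in $C_\infty$, at distance at most $\operatorname{dist}(x^0,C_\infty)$ from $x^0$. □

The next lemma is Young's point removal argument.

**Lemma 2.2** (cf. [14])**.** *Let $0<\alpha\le1$ and $\beta=(1+\alpha)/2$. Suppose that $p_i,a_i\in H$ and $\tau_i\in\mathbb R$ satisfy*
$$\|p_j-p_i\|^2\le\tau_j-\tau_i,\qquad\|a_j-a_i\|\le K\|p_j-p_i\|^\alpha\qquad(0\le i<j\le N).$$
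*Then, with $V=\tau_N-\tau_0$,*
$$\sum_{i=0}^{N-1}\langle a_i,p_i-p_{i+1}\rangle\le\langle a_0,p_0-p_N\rangle+2KV^\beta\sum_{m=1}^{N-1}m^{-\beta}.$$

*Proof.* The case $N=1$ is trivial. For $N\ge2$ we have $\sum_{i=1}^{N-1}(\tau_{i+1}-\tau_{i-1})\le2V$, so some interior index $i$ satisfies $\tau_{i+1}-\tau_{i-1}\le2V/(N-1)$. Deleting this index changes the sum on the left by
$$|\langle a_i-a_{i-1},p_i-p_{i+1}\rangle|\le K\Big(\frac{2V}{N-1}\Big)^\beta.$$
Induction on $N$ completes the proof. □

**Lemma 2.3.** *Let $\{x^k\}\subset C$ be as in Lemma 2.1. Let $T:C\to H$ be $\alpha$-Hölder near $\lim x^k$, where $0<\alpha\le1$. Suppose that $\varepsilon_k\ge0$ and that, for some $M\ge0$ and all large $k$,*
$$\varepsilon_k\le\langle Tx^k,x^k-x^{k+1}\rangle+M\|x^k-x^{k+1}\|^{1+\alpha}.\tag{6}$$

(a) *If $\alpha=1$, then $\sum\varepsilon_k/\log(k+1)<\infty$.*

(b) *If $\alpha<1$ and $\{\varepsilon_k\}$ is nonincreasing, then $\sum\varepsilon_k^{2/(1+\alpha)}<\infty$.*

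*Proof.* Put $\beta=(1+\alpha)/2$. By (5) and Hölder's inequality,
$$\sum_{i=k}^{l-1}\|x^i-x^{i+1}\|^{1+\alpha}\le(\tau_l-\tau_k)^\beta(l-k)^{1-\beta}\le(\tau_l-\tau_k)^\beta\sum_{m=1}^{l-k}m^{-\beta}.$$
The numbers $\langle Tx^k,x^k-x^l\rangle$ are bounded. Summing (6) and applying Lemma 2.2, we obtain $M_1$ such that, for all large $k$ and all $l>k$,
$$\sum_{i=k}^{l-1}\varepsilon_i\le M_1\Big(1+(\tau_l-\tau_k)^\beta\sum_{m=1}^{l-k}m^{-\beta}\Big).\tag{7}$$

(a) Let $N_j=2^{2^j}$ and $V_j=\tau_{N_{j+1}}-\tau_{N_j}$. For large $j$, (7) gives
$$\sum_{i=N_j}^{N_{j+1}-1}\frac{\varepsilon_i}{\log(i+1)}\le M_1\frac{1+V_j(1+2^{j+1}\log2)}{2^j\log2}\le M_2(2^{-j}+V_j).$$
The right side is summable because $\{\tau_k\}$ is nondecreasing and bounded.

(b) Now let $V_j=\tau_{2^{j+1}}-\tau_{2^j}$. For large $j$, monotonicity and (7) give
$$2^j\varepsilon_{2^{j+1}}\le M_3\big(1+2^{j(1-\beta)}V_j^\beta\big).$$
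Dividing by $2^{j(1-\beta)}$ and raising to the power $1/\beta$, we get
$$2^j\varepsilon_{2^{j+1}}^{1/\beta}\le M_4\big(2^{-j(1/\beta-1)}+V_j\big).$$
The right side is summable, and Cauchy's condensation test applies. □

The counterexamples use two classical facts.

**Lemma 2.4** ([1])**.** *Let $\Phi$ be a continuous convex real function on a Hilbert space. For each $p$ there is a unique $G(p)$ with $G(p)\in\partial\Phi(p-G(p))$, and $G=I-\operatorname{prox}_\Phi$ is monotone. Moreover, if $g^j\in\partial\Phi(p^j)$, $p^j\rightharpoonup p$ and $g^j\to g$, then $g\in\partial\Phi(p)$.*

**Lemma 2.5** ([5, Section 5.1])**.** *The negative $J$ of the Hilbert transform is a linear isometry of the real space $L^2(\mathbb R)$ with $\langle J\xi,\xi\rangle=0$ for all $\xi$. For $t>0$,*
$$(J\mathbf 1_{[0,t]})(s)=\frac1\pi\log\Big|\frac{t-s}{s}\Big|.$$

## 3. Main results

We begin with the algorithm and its convergence. Afterwards we show that the step size conditions are necessary.

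Let $f$ satisfy (f1)–(f4), let $S:C\to C$ be continuous and pseudocontractive, and put $A=I-S$. Assume that $\Omega\ne\emptyset$. Fix $\gamma\in(0,2)$, $\mu\in(0,1)$, $\rho\in(0,1]$, and sequences $\{\lambda_k\}\subset[\rho,1]$ and $\{\sigma_k\}\subset(0,1)$. We consider three alternative conditions:

(i) $S$ is $L$-Lipschitz and (2) holds;

(ii) $S$ is locally $\alpha$-Hölder with $0<\alpha<1$, $\{\sigma_k\}$ is nonincreasing, $\sigma_k\to0$ and $\sum\sigma_k^{2/(1+\alpha)}=\infty$;

(iii) $\sigma_k\to0$ and $\sum\sigma_k^2=\infty$.

**Algorithm 3.1.** *Step 1. Choose $x^0\in H$. Put $C_1=C$, $x^1=P_C[x^0]$ and $k=1$.*

*Step 2. Put $w^k=(1-\sigma_k)x^k+\sigma_kSx^k$.*

*Step 3. Solve*
$$y^k=\arg\min_{y\in C}\phi_k(y),\qquad\phi_k(y)=f(x^k,y)+\frac1{2\lambda_k}\|y-x^k\|^2.$$
*Let $m_k$ be the first integer $m\ge1$ for which $z^{k,m}=(1-\mu^m)x^k+\mu^my^k$ satisfies*
$$f(z^{k,m},y^k)\le-\frac{\gamma}{2\lambda_k}\|x^k-y^k\|^2,\tag{8}$$
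*and put $z^k=z^{k,m_k}$.*

*Step 4. Put $u^k=P_{D_k}[x^k]$, where $D_k=\{p\in C:f(z^k,p)\le0\}$.*

*Step 5. Put*
$$\begin{cases}C_{k+1}=\{p\in C_k:\langle Aw^k,p-w^k\rangle\le0,\ \langle x^k-u^k,p-u^k\rangle\le0\},\\ x^{k+1}=P_{C_{k+1}}[x^0].\end{cases}\tag{9}$$

*Step 6. Increase $k$ by one and go to Step 2.*

Step 4 takes the place of the subgradient projection in [15], so no bound on subgradients is needed. For a variational inequality, $D_k$ is the intersection of $C$ with at most one half-space.

**Proposition 3.1.** *Algorithm 3.1 is well defined, $\Omega\subset C_\infty:=\bigcap_kC_k$, and $x^k\to\bar x:=P_{C_\infty}[x^0]$.*

*Proof.* The function $\phi_k$ is lower semicontinuous and strongly convex. Hence $y^k$ exists and
$$\phi_k(p)\ge\phi_k(y^k)+\frac1{2\lambda_k}\|p-y^k\|^2,\quad\forall p\in C.\tag{10}$$
The choice $p=x^k$ gives
$$f(x^k,y^k)\le-\frac1{\lambda_k}\|x^k-y^k\|^2.\tag{11}$$
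If $y^k=x^k$, then (8) holds with $m=1$. Otherwise it holds for large $m$, by (11), (f3) and $\gamma<2$.

The set $D_k$ is closed and convex, and it contains $\Omega$ by (f2). By (3), every $p\in\Omega$ satisfies the second inequality in (9). It satisfies the first because $A$ is monotone and $Ap=0$. Thus $\Omega\subset C_k$ for all $k$, and Lemma 2.1 applies. □

**Proposition 3.2.** $\bar x\in Sol(f,C)$.

*Proof.* The second inequality in (9), with $p=x^{k+1}$, gives $\|x^k-u^k\|\le\|x^k-x^{k+1}\|$. Hence $u^k\to\bar x$. From now on we work along a subsequence on which $\lambda_k\to\lambda>0$ and $\mu^{m_k}\to\bar\mu$.

Let $\bar y$ minimize $\phi=f(\bar x,\cdot)+\frac1{2\lambda}\|\cdot-\bar x\|^2$ over $C$. By (f3), $\phi_k\to\phi$ uniformly on bounded sets. Suppose that $\|y^k-\bar y\|\ge\varepsilon>0$. The point $p\in[\bar y,y^k]$ at distance $\varepsilon$ from $\bar y$ then satisfies
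$$\phi_k(p)\le\phi_k(\bar y),\qquad\phi(p)\ge\phi(\bar y)+\frac{\varepsilon^2}{2\lambda}.$$
This is impossible for large $k$, so $y^k\to\bar y$. Assume that $\bar y\ne\bar x$.

Case 1. $\bar\mu=0$. The rejected points $z^{k,m_k-1}$ tend to $\bar x$. By (11) and the failure of (8),
$$f(z^{k,m_k-1},y^k)-f(x^k,y^k)>\frac{2-\gamma}{2\lambda_k}\|x^k-y^k\|^2.$$
The left side tends to $0$ by (f3), while the right side has a positive limit.

Case 2. $\bar\mu>0$. Then $z^k\to\bar z=(1-\bar\mu)\bar x+\bar\mu\bar y$. From (4) and $f(z^k,u^k)\le0$ we get $f(\bar z,\bar x)\le0$. From (4) and (8) we get $f(\bar z,\bar y)<0$. Convexity gives $f(\bar z,\bar z)<0$, contrary to (f1).

Both cases are impossible, so $\bar y=\bar x$. The analogue of (10) for $\phi$ now reads $f(\bar x,p)\ge0$ for all $p\in C$. □

**Proposition 3.3.** *Under any one of* (i)–(iii)*, $\bar x\in Fix(S)$.*

*Proof.* Assume that $A\bar x\ne0$, and note that $w^k=x^k-\sigma_kAx^k$. The sequence $\{Aw^k\}$ is bounded, and there is $c>0$ with $\langle Aw^k,Ax^k\rangle\ge c$ for large $k$. Under (ii) or (iii), this follows from $w^k\to\bar x$. Under (i), it holds because $A$ is $(1+L)$-Lipschitz, so that
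$$\langle Aw^k,Ax^k\rangle\ge\big(1-(1+L)\sigma_k\big)\|Ax^k\|^2.$$

For large $k$, the first inequality in (9) with $p=x^{k+1}$ therefore gives
$$c\sigma_k\le\langle Aw^k,x^k-x^{k+1}\rangle.\tag{12}$$
Thus $\sigma_k=O(\|x^k-x^{k+1}\|)$, and $\sum\sigma_k^2<\infty$ by (5). This contradicts (iii).

It also follows that $\|w^k-x^k\|=O(\|x^k-x^{k+1}\|)$. Under (i) or (ii), $A$ is $\alpha$-Hölder near $\bar x$, with $\alpha=1$ in case (i). So (12) yields, for some $M$ and all large $k$,
$$c\sigma_k\le\langle Ax^k,x^k-x^{k+1}\rangle+M\|x^k-x^{k+1}\|^{1+\alpha}.$$
By Lemma 2.3, the series in (i) or (ii), respectively, converges. This is a contradiction. □

**Theorem 3.1.** *Let $f$ satisfy* (f1)–(f4)*, let $S$ be continuous and pseudocontractive, and let $\Omega\ne\emptyset$. Under any one of* (i)–(iii)*, the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to $P_\Omega[x^0]$.*

*Proof.* By Propositions 3.1–3.3, $x^k\to\bar x\in\Omega\subset C_\infty$. The point $\bar x$ is the unique point of $C_\infty$ nearest to $x^0$, so it is also the unique nearest point of $\Omega$. □

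We turn to necessity. Let $E$ be a separable infinite-dimensional Hilbert space. Let $B:E\to E$ be continuous and monotone, with $B\xi=0$ exactly when $\xi=0$. On $C=\mathbb R\times E$, define
$$S(h,\xi)=(1,\xi-B\xi).\tag{13}$$
Then $A(h,\xi)=(h-1,B\xi)$ is monotone, and the only fixed point of $S$ is $p^*=(1,0)$. The next proposition builds a bifunction that leads the iterates along a prescribed path.

**Proposition 3.4.** *Let $t_k$ decrease strictly to $0$, let $\xi_k\to0$ in $E$, and put $\eta_k=\xi_k-\sigma_kB\xi_k$. Suppose that, for all large $k$, the vectors $\xi_k,\xi_{k+1}$ are linearly independent and*
$$\langle\xi_k,\xi_k-\xi_m\rangle\le t_k-t_m,\quad\forall m>k,\tag{14}$$
$$\langle B\eta_k,\eta_k-\xi_m\rangle\ge4\sigma_k,\quad\forall m>k.\tag{15}$$
*Then there are $x^0\in C$ and a pseudomonotone, jointly sequentially weakly continuous bifunction $f(x,y)=\langle Fx,y-x\rangle$ such that, for the operator* (13)*, $\Omega=\{p^*\}$ and the iterates of Algorithm 3.1 converge to $0$.*

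*Proof.* *Part 1: the path.* Put $q^k=(-t_k,\xi_k)$ and $\hat w^k=q^k-\sigma_kAq^k$. A direct computation gives
$$\langle A\hat w^k,\hat w^k-q^m\rangle=(1-\sigma_k)(1+t_k)\big(t_k-t_m-\sigma_k(1+t_k)\big)+\langle B\eta_k,\eta_k-\xi_m\rangle.\tag{16}$$
For $m>k$ and $t_k\le1$, the first term is at least $-4\sigma_k$. Hence there is $k_0\ge2$ such that, for $k\ge k_0$, the hypotheses hold and
$$\langle A\hat w^k,q^m-\hat w^k\rangle\le0,\quad\forall m>k.\tag{17}$$

We redefine the earlier points backwards. For fixed $\xi_k$, the right side of (16) tends to $+\infty$ as $t_k\to\infty$, uniformly over the bounded set $\{q^m:m>k\}$. For $k=k_0-1,\dots,2$, choose $\xi_k$ linearly independent of $\xi_{k+1}$, and then $t_k>t_{k+1}$ so large that (14) and (17) hold. Finally, take $\xi_1=0$ and $t_1\ge t_2+2$ so large that (17) holds for $k=1$. Put $x^0=q^1$.

*Part 2: the half-spaces.* Let $d_k=\|q^k-x^0\|$, $n_1=(1,0)$, and $n_k=(q^k-x^0)/d_k$ for $k\ge2$. Define
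$$\ell_k(p)=\langle n_k,p-x^0\rangle-d_k.$$
Then $q^k$ is the projection of $x^0$ onto $\{\ell_k\ge0\}$. For $m>k\ge2$, (14) gives
$$d_k\ell_k(q^m)=(t_1-t_k)(t_k-t_m)-\langle\xi_k,\xi_k-\xi_m\rangle\ge t_k-t_m.$$
Also $\ell_1(q^m)=t_1-t_m$. Hence $\ell_k(q^m)>0$ for all $m>k\ge1$, and letting $m\to\infty$ in these estimates gives $\ell_k(0)>0$. The inequality $\ell_k(q^m)>0$ says that $d_m\langle n_k,n_m\rangle>d_k$. Therefore $\langle n_k,n_m\rangle>0$ and $d_m>d_k$.

Put
$$\theta_k=\langle n_k,n_{k+1}\rangle,\qquad s_k=\frac{d_{k+1}}{\theta_k}-d_k>0,\qquad\hat z^k=q^k+s_kn_k.$$
Since $q^k\to0\ne x^0$, we have $\theta_k\to1$, $s_k\to0$ and $\hat z^k\to0$. Moreover, $\ell_{k+1}(\hat z^k)=0$, and $\ell_i(\hat z^k)=\ell_i(q^k)+s_k\langle n_i,n_k\rangle>0$ for $i\le k$.

Let $Z_1=\{q^1\}$ and $Z_k=\{q^k,\hat z^{k-1}\}$ for $k\ge2$. The choice of the $\xi_k$ gives $n_k\ne n_{k-1}$, so $q^k\ne\hat z^{k-1}$. The function $\ell_k$ vanishes on $Z_k$. Its values on $Z_m$, $m>k$, are positive and tend to $\ell_k(0)>0$. So there is $b_k\in(0,1]$ with
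$$\ell_k\ge b_k\ \text{ on }\bigcup_{m>k}Z_m.\tag{18}$$
Since $\langle n_k,p^*\rangle>0$, we also have $\ell_k(p^*)\ge\ell_k(0)\ge b_k$.

*Part 3: a monotone operator with these normals.* Choose $M\ge2$ such that $1+|\ell_m(p)|\le M$ for all $m$ and all $p$ within distance $1$ of $\bigcup_kZ_k$. Choose recursively $0<c_k\le b_k/2$ with $Mc_{k+1}\le c_k^2$; these numbers decrease strictly to $0$. Define
$$\Phi(p)=\max\Big\{0,\ \sup_kc_k\big(b_k-\ell_k(p)\big)\Big\}.$$
This function is convex and Lipschitz, and $\Phi(p^*)=0$. Let $G$ be given by Lemma 2.4, so that $G(p^*)=0$.

Fix $p\in Z_k$ and evaluate the terms of the supremum at $p+c_kn_k$. The $k$-th term equals $c_k(b_k-c_k)\ge c_k^2$. The terms with index $i<k$ are nonpositive, by (18) and $\langle n_i,n_k\rangle>0$. The terms with index $m>k$ are at most $Mc_m\le c_k^2$. Thus the $k$-th term is active, and $-c_kn_k\in\partial\Phi(p+c_kn_k)$. This means that
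$$G=-c_kn_k\ \text{ on }Z_k.\tag{19}$$

Let $Q$ be the closed convex hull of $0$ and the vectors $-c_kn_k$. It is compact because $c_k\to0$. Since $\Phi(p+v)\le\Phi(p)+\max_{g\in Q}\langle g,v\rangle$, all subgradients of $\Phi$ lie in $Q$, and so do all values of $G$. If $p^j\rightharpoonup p$, Lemma 2.4 shows that every norm cluster point of $\{G(p^j)\}$ equals $G(p)$. Hence $G(p^j)\to G(p)$.

*Part 4: the bifunction.* Put
$$a_k=\frac{s_k}{\mu\lambda_k},\qquad a_k'=\frac{a_k}{(1-\mu)\theta_k}.$$
Both sequences are positive and tend to $0$. Let $\varphi_1\equiv a_1$. For $k\ge2$, take a continuous affine function with the values $a_k$ at $q^k$ and $a'_{k-1}$ at $\hat z^{k-1}$, and let $\varphi_k$ be its truncation to the interval between these values. Each $\varphi_k$ is positive and weakly continuous, and $\sup\varphi_k\to0$.

Let $\{\psi_k\}$ be the piecewise linear partition of unity on $(0,c_1]$ with nodes $c_1,c_2,\dots$ and $\psi_k(c_k)=1$. Set $Fp=0$ if $G(p)=0$, and otherwise
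$$Fp=\Big(\sum_k\psi_k(\|G(p)\|)\varphi_k(p)\Big)\frac{G(p)}{\|G(p)\|}.$$
Then $p^j\rightharpoonup p$ implies $Fp^j\to Fp$. Indeed, if $G(p)\ne0$, only finitely many terms of the sum are involved for large $j$. If $G(p)=0$, the indices involved tend to infinity, and $\sup\varphi_k\to0$.

Therefore $f(x,y)=\langle Fx,y-x\rangle$ is jointly sequentially weakly continuous. It is pseudomonotone because $G$ is monotone and each $Fp$ is a positive multiple of $G(p)$. In particular, (f1)–(f4) hold. Since $Fp^*=0$, we have $\Omega=\{p^*\}$. By (19),
$$Fq^k=-a_kn_k,\qquad F\hat z^k=-a_k'n_{k+1}.$$

*Part 5: the iterates.* We prove by induction that $x^k=q^k$ and that $q^m\in C_k$ for all $m\ge k$. This is clear for $k=1$. If it holds for $k$, then $y^k=q^k+\lambda_ka_kn_k$ and $z^{k,1}=\hat z^k$. Further,
$$f(\hat z^k,y^k)=-a_k'(1-\mu)\lambda_ka_k\theta_k=-\frac1{\lambda_k}\|x^k-y^k\|^2.$$
So $m_k=1$ and $D_k=\{\ell_{k+1}\ge0\}$. As $\ell_{k+1}(q^k)=d_k\theta_k-d_{k+1}<0$, the second inequality in (9) describes exactly $D_k$. By (17) and Part 2, $q^m\in C_{k+1}$ for all $m\ge k+1$. Since $C_{k+1}\subset D_k$ and $q^{k+1}=P_{D_k}[x^0]$, we get $x^{k+1}=q^{k+1}$. Hence $x^k\to0$. □

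**Proposition 3.5.** *Let $L>0$, and let $\{\sigma_k\}$ be nonincreasing with $\sum\sigma_k/\log(k+1)<\infty$. Then the hypotheses of Proposition 3.4 can be met with an affine $L$-Lipschitz operator* (13).

*Proof.* Take $E=L^2(\mathbb R)$ and $B=I-LJ$, with $J$ from Lemma 2.5. Then $\langle B\xi,\xi\rangle=\|\xi\|^2$, and $S(h,\xi)=(1,LJ\xi)$ is affine and $L$-Lipschitz. With $\kappa=\min\{1,L/\pi\}$, put
$$\omega_k=\frac{10\sigma_k}{\kappa\log(k+1)}+k^{-3/2},\qquad t_k=\sum_{i\ge k}\omega_i,\qquad\xi_k=\mathbf 1_{[0,t_k]}.$$
The vectors $\xi_k$ are linearly independent and tend to $0$, and (14) holds with equality. The sequence $\{\omega_k\}$ is nonincreasing and summable, so $k\omega_k\to0$. Also $t_k\ge2k^{-1/2}$. Hence
$$t_k/\omega_k\ge\sqrt{k+1}\quad\text{for large }k.\tag{20}$$

Let $m>k$ and $\Delta=t_k-t_m\in[\omega_k,t_k)$. By Lemma 2.5,
$$\pi\langle J\xi_k,\xi_m\rangle=\int_0^{t_m}\log\frac{t_k-s}{s}\,ds=\Delta\log\frac{t_k}{\Delta}+t_m\log\frac{t_k}{t_m}\ge\Delta\log\frac{t_k}\Delta.$$
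The function $\Delta\mapsto\Delta(1+\log(t_k/\Delta))$ increases on $(0,t_k]$. Together with (20), this gives, for large $k$,
$$\langle B\xi_k,\xi_k-\xi_m\rangle=\Delta+L\langle J\xi_k,\xi_m\rangle\ge\kappa\omega_k\Big(1+\log\frac{t_k}{\omega_k}\Big)\ge5\sigma_k.$$
Finally,
$$\langle B\eta_k,\eta_k-\xi_m\rangle=\langle B\xi_k,\xi_k-\xi_m\rangle-\sigma_k\big(\|B\xi_k\|^2+\langle B^2\xi_k,\eta_k-\xi_m\rangle\big).$$
The last bracket is $O(t_k)$, uniformly in $m>k$, because $\|\xi_m\|^2\le\|\xi_k\|^2=t_k$. It is therefore at most $1$ for large $k$, and (15) follows. □

**Proposition 3.6.** *Let $0\le\alpha<1$ and $\sum\sigma_k^{2/(1+\alpha)}<\infty$. Then the hypotheses of Proposition 3.4 can be met with a continuous operator* (13) *which is locally $\alpha$-Hölder if $\alpha>0$.*

*Proof.* We first find a continuous nondecreasing $g:[0,\infty)\to[0,1]$, vanishing exactly at $0$, and numbers $r_k>0$ such that
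$$\sum_k r_k^2<\infty,\qquad\frac{r_k}2\,g\Big(\frac{r_k}2\Big)\ge4\sigma_k\quad\text{for large }k.\tag{21}$$

Case 1. $\alpha>0$. Take $g(r)=\min\{1,r^\alpha\}$ and $r_k=2(4\sigma_k)^{1/(1+\alpha)}$.

Case 2. $\alpha=0$. Choose $\nu_1>\nu_2>\cdots$ tending to $0$ with $\sum_{k:\sigma_k\le\nu_j}\sigma_k^2\le8^{-j}$. Let $g(0)=0$ and $g(\nu_j)=2^{-j}$, with $g$ affine between consecutive nodes and constant beyond $\nu_1$. Grouping the terms with $\nu_{j+1}<\sigma_k\le\nu_j$ shows that $\sum\sigma_k^2/g(\sigma_k)^2<\infty$. Put $r_k=8\sigma_k/g(\sigma_k)$. Then $r_k/2\ge\sigma_k$, and (21) follows.

Define $B0=0$ and $B\xi=g(\|\xi\|)\xi/\|\xi\|$ for $\xi\ne0$. This operator is continuous. It is monotone, being the gradient of the convex function $\xi\mapsto\int_0^{\|\xi\|}g$. In Case 1, for $\zeta\ne0$,
$$\|B\xi-B\zeta\|\le\|\xi-\zeta\|^\alpha+2\|\zeta\|^\alpha\min\Big\{1,\frac{\|\xi-\zeta\|}{\|\zeta\|}\Big\}\le3\|\xi-\zeta\|^\alpha,$$
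so $S$ is locally $\alpha$-Hölder.

Let $\{e_k\}$ be orthonormal in $E$, and put $\xi_k=r_ke_k$ and $t_k=\sum_{i\ge k}r_i^2$. Then (14) holds. For large $k$, (21) gives $\sigma_k\le r_k/8$, so $\eta_k=(r_k-\sigma_kg(r_k))e_k$ has norm at least $r_k/2$. For $m>k$ we conclude that
$$\langle B\eta_k,\eta_k-\xi_m\rangle=\|\eta_k\|\,g(\|\eta_k\|)\ge4\sigma_k.\qquad\square$$

Call $\{\sigma_k\}$ *admissible* for a class of pseudocontractive operators if Algorithm 3.1 converges strongly to $P_\Omega[x^0]$ for all $C\subset H$, all $x^0$, all $f$ satisfying (f1)–(f4), and all $S$ in the class, whenever $\Omega\ne\emptyset$.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, and let $\{\sigma_k\}\subset(0,1)$ be nonincreasing with limit $\sigma$. Then $\{\sigma_k\}$ is admissible*

(a) *for the $L$-Lipschitz operators, $L>0$, if and only if $\sigma<1/(1+L)$ and $\sum\sigma_k/\log(k+1)=\infty$;*

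(b) *for the locally $\alpha$-Hölder operators, $0<\alpha<1$, if and only if $\sigma=0$ and $\sum\sigma_k^{2/(1+\alpha)}=\infty$;*

(c) *for the continuous operators if and only if $\sigma=0$ and $\sum\sigma_k^2=\infty$.*

*The conditions remain necessary if $f$ is required to be pseudomonotone, jointly sequentially weakly continuous and affine in its second variable. In* (a)*, $S$ may also be required to be affine.*

*Proof.* Sufficiency follows from Theorem 3.1.

Suppose that $\sigma\ge1/(1+L)$. Take $C=H$, $f=0$, $S=-LI$ and $x^0\ne0$, so that $\Omega=\{0\}$. If $x^k=x^0$, then $u^k=x^0$ and $w^k=-cx^0$, where $c=(1+L)\sigma_k-1\ge0$. Hence
$$\langle Aw^k,x^0-w^k\rangle=-(1+L)c(1+c)\|x^0\|^2\le0,$$
and $x^{k+1}=x^0$. The iterates never move, which proves that the bound on $\sigma$ in (a) is necessary. Taking $L$ large shows that $\sigma=0$ is necessary in (b) and (c).

Now suppose that the series in (a), (b) or (c) converges. Identify $C=\mathbb R\times E$ with a closed subspace of $H$. Propositions 3.4–3.6 give a problem of the required type with $\Omega=\{p^*\}$ and $x^k\to0\ne p^*$. □

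**Remark 3.1.** In infinite dimensions, $\sigma_k=1/(k+1)$ is admissible for every $L$. In contrast, $\sigma_k=1/((k+2)\log(k+2))$ is admissible for no $L>0$, although its sum diverges. For $s>0$, the choice $\sigma_k=(k+1)^{-s}$ is admissible for the locally $\alpha$-Hölder operators exactly when $s\le(1+\alpha)/2$.

**Remark 3.2.** Lemma 2.3 also covers the customary half-spaces. Replace the first inequality in (9) by $\|v^k-p\|\le\|x^k-p\|$, where $v^k=x^k-\delta_kTx^k$, in either of the following settings:

- $S$ is nonexpansive, $T=I-S$ and $0<\delta_k\le1$. For $f=0$, this is the method of [12].
- $S$ is $L$-Lipschitz and pseudocontractive, $T=I-S((1-\sigma)I+\sigma S)$, and $0<\delta_k\le\sigma<1/(\sqrt{1+L^2}+1)$. This is the Ishikawa step of [15] with a constant inner parameter.

The new half-space contains $Fix(S)$. In the second setting this follows from [15, (13)], which states that $\|v^k-p\|^2\le\|x^k-p\|^2-\delta_k(\sigma-\delta_k)\|Tx^k\|^2$ for $p\in Fix(S)$. So Propositions 3.1 and 3.2 remain valid, and
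$$\delta_k\|Tx^k\|^2\le2\langle Tx^k,x^k-x^{k+1}\rangle.$$
By (5) and Lemma 2.3(a), $T\bar x=0$ as soon as $\sum\delta_k^2=\infty$ or $\sum\delta_k/\log(k+1)=\infty$. In the second setting we also have $\|Tx\|\ge(1-\sigma L)\|x-Sx\|$. Under either divergence condition, therefore, $x^k\to P_\Omega[x^0]$ in both settings.

## 4. Conclusion

A modification of the algorithm of Yu and Liou converges strongly to the nearest common solution under (f1)–(f4), with prescribed step sizes that may vanish and need not depend on a Lipschitz constant. For nonincreasing step sizes in infinite dimensions, Theorem 3.2 describes exactly which choices work for Lipschitz, locally Hölder and continuous pseudocontractive operators. The necessity statements concern Algorithm 3.1, and the counterexamples for the series conditions use a nonzero bifunction. We have not determined the exact conditions for $f=0$ or in finite dimensions.
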